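# Using Student's Tail to Bound an Arbitrary Norm of a Sum of Negligible Terms, Without a Central Limit Theorem

Claude

*Autonomous unpublished manuscript*

AMS 2020 *subject classifications.* Primary 60E15, 62G15; secondary 60B11, 60J22

Abbreviated title. Student's tail in an arbitrary norm

Key words and phrases. Banach space, Batch means, Confidence ball, Ehrhard's inequality, Markov chain, Regeneration, S-inequality

## Abstract

Suppose that the error of a simulation is measured in a norm and that its covariance is unknown. Hobert, Jones and Robert asked, for the error in their regenerative approximation of an invariant distribution, whether a single tabulated law can dominate every case. We show that, after studentization by $k$ orthogonal contrasts, Student's $t_k$ is such a law in the upper tail. For Gaussian errors in any separable Banach space, its critical values are conservative at every level $\alpha\le0.05$. The proof rests on first and second order refinements of the S-inequality. We then remove the need for a central limit theorem. For iid summands that are negligible relative to their sum, Student's tail bound holds asymptotically, uniformly over all spaces and distributions. This covers every level up to $0.05$ for symmetric summands, and every critical value above $4.4$ without symmetry. Finally, we obtain asymptotic 95% bounds on the total variation error of the regenerative approximation whenever the regeneration time has tail $O(t^{-2})$.

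## 1 Introduction

Let $\mu$ be an unknown element of a normed space, such as a function or a probability distribution, that is estimated by simulation. We would like to report a radius that exceeds $\|\hat\mu-\mu\|$ with probability at least $1-\alpha$. On the real line, Student's $t$ does this. In general, the law of the error depends on the norm and on an unknown covariance, and there need not be a central limit theorem (CLT).

Hobert, Jones and Robert (2003) met this problem while approximating the invariant distribution of a Markov chain. They invoked a limit theorem, substituted pilot estimates into the limit law, and simulated a quantile of the result. They asked whether the last two steps could be replaced by one dominating law whose quantiles could be tabulated. We study this question for an arbitrary norm.

Divide the simulation into $b$ independent batches of equal size, giving estimates $\hat\mu_1,\dots,\hat\mu_b$ with average $\hat\mu$. Choose $k$ vectors $(\epsilon_{i1},\dots,\epsilon_{ib})\in\{-1,1\}^b$ that are orthogonal to each other and to $(1,\dots,1)$, for example rows of a Hadamard matrix. Put

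$$D_i=\frac1b\sum_{j=1}^b\epsilon_{ij}\hat\mu_j,\qquad S^2=\frac1k\sum_{i=1}^k\|D_i\|^2. \tag{1}$$

These are the balanced half-sample contrasts of McCarthy (1969). The inequality of interest is

$$\Pr(\|\hat\mu-\mu\|>cS)\le\Pr(|t_k|>c), \tag{2}$$

where $t_k$ has Student's distribution. It is an equality for real Gaussian errors. Let $z=1.95996\ldots$ be the upper $0.025$ normal quantile, and define

$$c_1=1,\qquad c_k=\min\left\{\sqrt k,\ z\sqrt{k/(k-1)}\right\}\quad(k\ge2).$$

Then $c_k<2.2$, and $c_k$ is below the two-sided 5% critical value of $t_k$.

The main contribution has two parts. First, (2) holds for Gaussian errors in every separable Banach space when $c\ge c_k$. Second, (2) holds asymptotically for averages of iid summands, provided that the largest summand is negligible relative to the sum. This requires $c>c_k$ for symmetric summands and $c>2c_k$ in general. It is uniform over spaces and distributions, so there is no condition on the dimension, and no CLT is needed.

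The closest earlier result is due to Székely and Bakirov (2003). They showed that dimension one is least favorable for Euclidean norms of Gaussian vectors with a known second moment, at levels up to about $0.215$. The use of one-dimensional critical values for Euclidean statistics goes back to Geisser and Greenhouse (1958). Arlot, Blanchard and Roquain (2010) treat general norms and Gaussian or symmetric errors, using resampled thresholds with remainder terms; see also Zinovev (2026). For the maximum norm, the Gaussian approximation of Chernozhukov, Chetverikov and Kato (2013) gives asymptotically exact coverage under a growth condition on the dimension. Our bounds are conservative rather than exact, but one table serves every norm.

Section 2 recalls the regenerative approximation. Section 3 gives the geometric inequalities that we need. Sections 4 and 5 treat Gaussian errors and general sums. Section 6 returns to Markov chains, and Section 7 contains examples.

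## 2 Regeneration and the Dominating Law

Consider a positive Harris recurrent Markov chain with invariant distribution $\pi$ whose kernel satisfies $P(x,\cdot)\ge s(x)\nu(\cdot)$, where $\pi(s)>0$. Start the split chain with $X_1\sim\nu$, and let $\tau$ be the length of its first tour. Hobert et al. (2003) show that

$$\pi=\sum_{t\ge1}p_tQ_t,\qquad p_t=\frac{\Pr(\tau\ge t)}{\mathrm E\tau},$$

where $Q_t$ is the law of $X_t$ given $\tau\ge t$. Replacing the law of $\tau$ by the empirical law of iid tour lengths gives weights $\hat p_t$ and a distribution $\hat\pi=\sum\hat p_tQ_t$ that can be sampled. It satisfies

$$\|\pi-\hat\pi\|_{TV}\le\|p-\hat p\|_1. \tag{3}$$

When $\tau$ has distribution function $F$ and a finite $2+\varepsilon$ moment, they control (3) through the limit variable $L_F=\sum_t|B(F(t))|$ of del Barrio, Giné and Matrán (1999). Here $B$ is a Brownian bridge. Their question is whether some $L_F$ is stochastically largest.

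Without a normalization, the answer is no. Let $\tilde F$ be the distribution function of $2\tau$ minus an independent fair Bernoulli variable. Then $\tilde F(2t)=F(t)$, so $L_{\tilde F}$ contains all the terms of $L_F$ and further positive ones. We will see that rescaling removes this obstruction in the upper tail.

## 3 Dilating a Symmetric Convex Set

Write $\Phi$ and $\varphi$ for the standard normal distribution function and density. Put $\Psi=2\Phi-1$ and $\psi=2\varphi$, and let $\gamma_n$ be standard Gaussian measure on $\mathbb R^n$. The letters $g,g_1,g_2,\dots$ denote independent standard normal variables.

Let $N$ be a norm on $\mathbb R^n$, scaled so that its maximum on the Euclidean unit sphere is 1. For $r>0$, define

$$x(r)=\Psi^{-1}\big(\gamma_n\{N\le r\}\big),\qquad v(r)=\frac{x(r)}r\in(0,1],\qquad \kappa(r)=\frac{rx'(r)}{x(r)}.$$

Thus $x(r)$ is the half-width of the symmetric strip that has the same measure as $\{N\le r\}$. The S-inequality of Latała and Oleszkiewicz (1999) states that

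$$\Psi^{-1}(\gamma_n(\lambda K))\ge\lambda\,\Psi^{-1}(\gamma_n(K)),\qquad\lambda\ge1,$$

for symmetric convex $K$. Equivalently, $\kappa\ge1$. Used alone in our argument, it gives (2) only for $c\ge\sqrt k$. To obtain a bounded threshold, we show that $x$ can bend upward only when the S-inequality has a proportionate amount of slack.

**Theorem 1.** *For every such norm and every $r>0$,*

$$\text{(a)}\quad\kappa\ge1+\frac{1-v^{3/5}}6,\qquad\qquad\text{(b)}\quad\frac{xx''}{(x')^2}\le\bar\eta(v):=\frac{8(1-v^{3/5})}{8-5v^{3/5}}.$$

*Proof.* See Appendix A. □

Both parts are equalities in dimension one. The use of the inradius, and the reduction to the plane by Ehrhard symmetrization, follow Latała and Oleszkiewicz. The new step is to map half of a strip into a Gaussian space whose total mass is chosen to fit the edge of the strip. This also gives a short proof of the S-inequality itself.

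## 4 Gaussian Errors

**Theorem 2.** *Let $G_0,\dots,G_k$ be iid centered Gaussian vectors in a separable Banach space. For $c\ge c_k$,*

$$\Pr\left(\|G_0\|^2>\frac{c^2}k\sum_{i=1}^k\|G_i\|^2\right)\le\Pr(|t_k|>c). \tag{4}$$

*The two-sided critical value $t_{k,\alpha/2}$ exceeds $c_k$ whenever $\alpha\le0.05$. Moreover, for $c\ge z$,*

$$\Pr\left(\|G_0\|^2>c^2\,\mathrm E\|G_0\|^2\right)\le\Pr(|g|>c). \tag{5}$$

*Proof.* See Appendix B. □

If the batch estimates are iid Gaussian with mean $\mu$, then $\hat\mu-\mu,D_1,\dots,D_k$ are iid, so (4) gives (2). Applied in $\ell_1$, (5) shows that $|g|$ dominates every $L_F/(\mathrm EL_F^2)^{1/2}$ beyond its upper 5% point.

**Remark 1.** *The loss from using one table is bounded. If $q$ is the 95% quantile of $\|G_0\|$, the S-inequality shows that $\|G_0\|$ is stochastically smaller than $q\max(1,|g|/z)$. Hence $(\mathrm E\|G_0\|^2)^{1/2}\le1.02\,q$. For large $k$, the 95% radius is therefore at most about twice the radius available when the covariance is known.*

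## 5 Dispensing with the Central Limit Theorem

Let $\xi_{ja}$, for $j\le b$ and $a\le m$, be iid, nonconstant and Bochner integrable, with mean $\mu$. Let $\hat\mu_j=m^{-1}\sum_a\xi_{ja}$. We measure the influence of a single summand by

$$\Lambda=\frac{\mathrm E\max_{j,a}\|\xi_{ja}-\mu\|}{\mathrm E\big\|\sum_{j,a}(\xi_{ja}-\mu)\big\|}.$$

**Theorem 3.** *Fix $b$, $k$, $\varepsilon>0$ and $c>2c_k$. There is a $\Lambda_0>0$, depending only on these four numbers, such that for every separable Banach space, every $m$ and every distribution with $\Lambda\le\Lambda_0$,*

$$\Pr(\|\hat\mu-\mu\|>cS)\le\Pr(|t_k|>c)+\varepsilon.$$

*For distributions symmetric about $\mu$, the same is true for every $c>c_k$.*

*Proof.* See Appendix C. □

For a fixed distribution with $\mathrm E\|\xi\|^2<\infty$, the numerator of $\Lambda$ is $o(\sqrt m)$, while the denominator is at least of order $\sqrt m$. Hence $\Lambda\to0$, whether or not a CLT holds.

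The sum itself need not be close to any Gaussian vector. The proof shows instead that its norm is close to a convex function of a Gaussian vector, because the non-Gaussian part contributes to the size of the norm but hardly to its fluctuations. The proof does not give an explicit $\Lambda_0$.

## 6 An Application to Burn-in

Return to Section 2, and simulate $b$ batches of $m$ tours. Let $\hat p^{(j)}$ be the weights computed from batch $j$, and let $\hat p$ and $\hat\pi$ be computed from all the tours. Define $S$ by (1), using the vectors $\hat p^{(j)}$ and the $\ell_1$ norm.

**Theorem 4.** *If $\Pr(\tau\ge t)=O(t^{-2})$ and $\alpha\le0.05$, then*

$$\liminf_{m\to\infty}\Pr\left(\|\pi-\hat\pi\|_{TV}\le t_{k,\alpha/2}\,S\right)\ge1-\alpha.$$

*Proof.* See Appendix D. □

On this event, a chain started from $\hat\pi$ is within $t_{k,\alpha/2}S$ of $\pi$ at every iteration. No limit law is estimated and no quantile is simulated. The tail condition allows $\mathrm E\tau^2=\infty$, and it allows $L_F=\infty$. It remains an assumption about the chain that the simulation does not verify.

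## 7 Examples

Take $b=4$, $k=3$ and $c=3.5$. Then $c>2c_3$ and $\Pr(|t_3|>c)<0.04$. By Theorem 3, the radius $3.5\,S$ has asymptotic coverage above 96% in each of the following problems.

*Simultaneous bands.* Let the observations lie in $[0,1]^d$ with the maximum norm, and suppose that the largest coordinate variance is bounded away from zero. Then $\Lambda=O(m^{-1/2})$, however quickly $d$ grows with $m$.

*Wasserstein distance.* Let $\hat\mu$ be the empirical distribution of an iid sample from a fixed nondegenerate law on $[0,1]^d$. The $L_1$-Wasserstein distance is given by a separable norm in which the summands are bounded, so $\Lambda\to0$. For the uniform law with $d\ge3$, the error has order $m^{-1/d}$ and the CLT fails.

Some restriction on $c$ is necessary. For a standard Gaussian vector with the Euclidean norm, $\|\hat\mu-\mu\|/S\to1$ as the dimension grows. Next, let $\xi$ be uniform on the basis vectors of $\ell_1^d$, with $m\to\infty$ and $d/m^2\to\infty$. All observations are then distinct with probability tending to one, so $\|\hat\mu-\mu\|/S\to2$ while $\Lambda\to0$. Thus the thresholds $c_1=1$ and $2c_1=2$ are sharp. We do not claim sharpness for larger $k$. In particular, for large $k$ our results do not cover the levels $0.10$ and $0.20$ used by Hobert et al. (2003).

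## Appendices

## A Proof of Theorem 1

We use three classical facts; see Latała (2002) for the first two.

- *Gaussian isoperimetry:* enlarging a Borel set by Euclidean distance $\varepsilon$ increases $\Phi^{-1}\circ\gamma_n$ by at least $\varepsilon$.
- *Ehrhard's (1983) inequality:* $\Phi^{-1}\circ\gamma_n$ is concave under Minkowski convex combinations of convex sets.
- *Prékopa's (1973) theorem:* marginals of log-concave functions are log-concave.

The case $n=1$ is trivial. For $n\ge2$, write points as $(u,y)\in\mathbb R\times\mathbb R^{n-1}$, and rotate so that $N(1,0)=1$. Then $|u|\le N(u,y)\le|(u,y)|$. Put $K_r=\{N\le r\}$. The function $x$ is smooth on $(0,\infty)$. We prove both inequalities at a fixed $r=w$.

### A.1 A change of variable

For $M>0$, on the interval where $u>0$ and $\Psi(u)<M$, define

$$\zeta(u)=\Phi^{-1}\left(\frac{\Psi(u)}M\right),\qquad\eta=-\frac{u\zeta''}{\zeta'}=u^2-u\zeta\zeta',\qquad B=u^2(\zeta'^2-1).$$

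With $R=\Phi/\varphi$, we have $\zeta'=R(\zeta)\psi/\Psi$. As $M$ ranges over $(\Psi(w),\infty)$, $\zeta(w)$ ranges over $\mathbb R$. We can therefore choose $M$ to make $\zeta'(w)=1$, or choose it to make $\eta(w)=0$.

**Lemma 1.** *Let $\rho=(1-\eta)/(8/5-\eta)$.*

*(i) If $0\le\eta(w)<1$, then $0<\eta(u)<1$ and $\rho(u)\ge\rho(w)(u/w)^{3/5}$ for $0<u<w$.*

*(ii) If $\zeta'(w)=1$, then $0<\eta(w)<1$. If also $w\ge3/4$, then $\eta(w)<0.9$.*

*Proof.* Fix $u$, and put $f(s)=\exp(-\eta s-Bs^2/2)$. The identity $R(\zeta)/(u\zeta')=\Psi/(u\psi)$ can be written as

$$\int_0^\infty e^{u^2(s-s^2/2)}f(s)\,ds=\int_0^1e^{u^2(s-s^2/2)}\,ds.$$

Substituting $\sigma=|1-s|$ gives

$$\int_0^\infty e^{-u^2\sigma^2/2}D(\sigma)\,d\sigma=0,\qquad D(\sigma)=f(1+\sigma)+\{f(1-\sigma)-1\}I(\sigma\le1). \tag{6}$$

The function

$$f(1+\sigma)+f(1-\sigma)=2f(1)e^{-B\sigma^2/2}\cosh\{(\eta+B)\sigma\}$$

is log-concave in $\sigma^2$ and exceeds 1 at $\sigma=1$. So $D$ changes sign at most once, from negative to positive. As the weight in (6) is decreasing, $\int D>0$. That is, $\int_0^\infty f>1$.

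Now $\int f=1$ when $(\eta,B)$ equals $(1,0)$ or $(0,\pi/2)$. Hölder's inequality and monotonicity give the first two statements in

$$B<\tfrac\pi2(1-\eta)\ \text{ if }0\le\eta\le1,\qquad B<0\ \text{ if }\eta\ge1,\qquad B>0\ \text{ if }\eta\le0. \tag{7}$$

The third holds because otherwise $f\ge1$ and $D>0$.

Differentiation gives $u\eta'=\eta(1+u^2-\eta)-B$. By (7), $\eta'<0$ where $\eta=0$, and $\eta'>0$ where $\eta=1$. Moving left from $w$, $\eta$ therefore stays in $(0,1)$. There $u\eta'\ge-(8/5-\eta)(1-\eta)$, which says that $u\rho'/\rho\le3/5$. This proves (i).

If $B(w)=0$, then (7) gives $0<\eta(w)<1$. With $\eta=0.9$, $B=0$ and $u=3/4$, the integral in (6) is a positive multiple of

$$R(-0.45)-\Psi(0.75)/\psi(0.75)=0.9052\ldots-0.9078\ldots<0.$$

Because of the single sign change, it stays negative for larger $u$. It also decreases when $\eta$ increases. This proves (ii). □

### A.2 Part (a) when $w\ge3/4$

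Choose $M$ with $\zeta'(w)=1$. The map $(u,y)\mapsto(\zeta(u),y)$ carries $2\gamma_n$ on its domain to $M\gamma_n$ on its range. So the image of $K_w\cap\{u>0\}$ has Gaussian measure $\Phi(\zeta(x(w)))$.

By Lemma 1, $\zeta'\ge1$ on $(0,w]$. Since $N$ is 1-Lipschitz, the $\varepsilon$-enlargement of this image pulls back into $K_{w+\varepsilon+o(\varepsilon)}\cap\{u>0\}$. Isoperimetry gives $\zeta'(x)x'(w)\ge1$, where $x=x(w)$. Hence

$$\kappa(w)\ge\frac{w\zeta'(w)}{x\zeta'(x)}=\exp\int_x^w\{1-\eta(u)\}\frac{du}u\ge1. \tag{8}$$

So far $w$ is arbitrary, and (8) proves the S-inequality.

If $w\ge3/4$, then $\rho(w)\ge1/7$. Writing $s=(u/w)^{3/5}$, we get

$$1-\eta=\frac35\,\frac{\rho}{1-\rho}\ge\frac35\,\frac s{7-s}.$$

Substitution in (8) gives $\kappa\ge(7-v^{3/5})/6$, which is (a).

### A.3 Part (a) when $w\le3/4$

Put $a(u)=u\psi(u)/\Psi(u)$ and $\theta=\Psi(x)/\Psi(w)$. Let $\mathrm E_K$ denote expectation under $\gamma_n$ conditioned on $K_w$. Differentiating $\log\gamma_n(K_r)$ gives

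$$\kappa\,a(x)=\mathrm E_K(1-u^2)+\mathrm E_K(n-1-|y|^2). \tag{9}$$

The conditional density of $u$ is $\varphi$ times an even log-concave function that vanishes off $[-w,w]$. Hence the first term is at least its value for the full strip, which is $a(w)$.

For the second term, let $\ell(y)=\gamma_1\{u:(u,y)\in K_w\}/\Psi(w)$. This function is even and log-concave, with $0\le\ell\le\ell(0)=1$, and its mean under $\gamma_{n-1}$ is $\theta$. The second term equals $\Delta/\theta$, where $\Delta$ is the derivative of $\mathrm E\,\ell(y/s)$ at $s=1$. We bound $\Delta$ in two ways.

First, $\ell(y/s)\ge\ell(y)^{1/s}$ for $s\ge1$, so $\Delta\ge\mathrm E[\ell\log(1/\ell)]\ge\mathrm E[\ell(1-\ell)]$.

Second, $u\psi(u)\ge\Psi(u)\{1-\Psi(u)\}$, because $\Psi(u)\le u\psi(0)$ and $1-\Psi(u)\le e^{-u^2/2}$. Applying the S-inequality to the level sets of $\ell$ therefore gives

$$\Delta\ge\int_0^1\Pr(\ell>s)\Pr(\ell\le s)\,ds=\tfrac12\mathrm E|\ell-\tilde\ell|\ge\mathrm{Var}\,\ell,$$

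where $\tilde\ell$ is an independent copy. Adding the two bounds gives $2\Delta\ge\theta(1-\theta)$. Also, $\Psi(u)/u$ is decreasing, so $1-\theta\ge\int_v^1a(sw)\,ds$. Thus (9) yields

$$\kappa\,a(x)\ge a(w)+\frac12\int_v^1a(sw)\,ds. \tag{10}$$

The series $1/a(u)=1+u^2/3+u^4/15+\cdots$ has positive terms, and its first three terms give $a(u)\le1-0.29u^2$ for $u\le3/4$. So, for $u\le w$,

$$-ua'/a=u^2-1+a\le0.71u^2\le0.4(u/w)^2.$$

For $v\le s\le1$, it follows that $a(sw)/a(x)\ge1-0.2(s^2-v^2)\ge1-0.4(s-v)$. With $\omega=1-v$, (10) becomes

$$\kappa\ge1-0.2\omega(2-\omega)+0.5\omega-0.1\omega^2=1+0.1\omega+0.1\omega^2.$$

The binomial series gives $1-v^{3/5}\le0.6\omega+0.4\omega^2$, and (a) follows.

### A.4 Part (b)

Now choose $M$ with $\eta(w)=0$. By Lemma 1, $\zeta$ is concave on $(0,w]$. Also $\rho(x)\ge\frac58v^{3/5}$, which is equivalent to $\eta(x)\le\bar\eta(v)$.

By Ehrhard's inequality, $e(u,r)=\Phi^{-1}(\gamma_{n-1}\{y:N(u,y)\le r\})$ is jointly concave, with values in $[-\infty,\infty)$. It is even in $u$, and hence nonincreasing for $u\ge0$. Since $\zeta^{-1}$ is convex, $e(\zeta^{-1}(s),r)$ is jointly concave for $s\le\zeta(w)$. For $r\le w$, the planar set

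$$\{(s,s'):s\le\zeta(w),\ s'<e(\zeta^{-1}(s),r)\}$$

has Gaussian measure $\Phi(\zeta(x(r)))$. A second application of Ehrhard's inequality shows that $\zeta\circ x$ is concave on $(0,w]$. Taking its second derivative at $w$ gives $xx''\le\eta(x)(x')^2$, which proves (b). □

## B Proof of Theorem 2

Let $N_1,\dots,N_k$ be iid copies of a seminorm of a finite-dimensional centered Gaussian vector, with distribution function $F$. Put $S^2=k^{-1}\sum N_i^2$ and $S_*^2=k^{-1}\sum g_i^2$. We will show that

$$\Pr(cS<r)\le\Pr\{cS_*<\Psi^{-1}(F(r))\}\qquad(r>0,\ c\ge c_k). \tag{11}$$

### B.1 Reduction to one integral

The zero seminorm is trivial. Otherwise, after passing to a quotient and rescaling, we are in the setting of Section 3. Fix $r$, and put

$$h(y)=\frac{x(ry)}{x(r)},\qquad A=\frac k{c^2},\qquad\mathcal B=\{y\in[0,\infty)^k:|y|^2<A\}.$$

Let $h$ act coordinatewise. The $x(N_i)$ are distributed as the $|g_i|$, so the two sides of (11) are the probabilities that $(|g_i|)$ lies in $x(r)h(\mathcal B)$ and in $x(r)\mathcal B$. The density of this vector is radially decreasing. It therefore suffices to prove

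$$\mathrm{vol}\,h(\mathcal B)\le\mathrm{vol}\,\mathcal B. \tag{12}$$

The function $h(y)/y$ is nondecreasing and equals 1 at $y=1$. This settles the case $A\le1$. In the remaining case, $k\ge2$ and $A\le(k-1)/z^2$. Let $Y=\chi_3/z$, whose density is proportional to $y^2f_0(y)$ with $f_0(y)=e^{-z^2y^2/2}$.

**Lemma 2.** *If $\mathrm E[h(Y)/Y]\le1$, then (12) holds.*

*Proof.* Let $I(s)=\int_0^sf_0(h'-1)$. Integration by parts shows that $I(s)\le0$ for $s\le1$, and that $I(\infty)\le0$ under the hypothesis. Since $h'\ge1$ on $[1,\infty)$, $I\le0$ everywhere. Hence $\int fh'\le\int f$ whenever $f\ge0$ and $f/f_0$ is nonincreasing.

In $\mathrm{vol}\,h(\mathcal B)=\int_{\mathcal B}\prod h'(y_i)\,dy$, replace the factors by 1, one at a time. At each step, integrating out the other coordinates leaves the weight $f(y)=V(\sqrt{A-y^2})$ for $y^2<A$, and zero otherwise. Here $V(s)$ is the volume of the image of the positive part of a $(k-1)$-ball of radius $s$, under a map whose coordinates are $h$ or the identity.

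Since $h(\lambda y)\ge\lambda h(y)$ for $\lambda\ge1$, $V(s)/s^{k-1}$ is nondecreasing. Also, $(A-y^2)^{(k-1)/2}/f_0(y)$ is nonincreasing because $Az^2\le k-1$. So $f/f_0$ is nonincreasing, and no replacement decreases the integral. □

### B.2 Three ranges of the slope

Put $\kappa=h'(1)\ge1$. By Theorem 1(b), $h$ is log-concave, so $h(y)\le e^{\kappa(y-1)}$. We will use the identity

$$\mathrm E[e^{\sigma(Y-y_0)}/Y;\,Y>y_0]=z\psi(zy_0)\{1+(\sigma/z)R(\sigma/z-zy_0)\}. \tag{13}$$

*Case 1: $\kappa\ge2$.* We have $h\le\bar h$, where $\bar h(y)=\kappa e^{1-\kappa}y$ for $y\le1/\kappa$ and $\bar h(y)=e^{\kappa(y-1)}$ otherwise. Moreover,

$$\log\bar h'(y)=\log\kappa-\kappa+\max(1,\kappa y)\le\kappa\left(\frac1e-1+\frac{1+y^2}2\right).$$

On $\mathcal B$, the average of the $y_i^2$ is below $z^{-2}$, and $z^{-2}<1-2/e$. Hence $\prod\bar h'(y_i)\le1$ there. Since $h(\mathcal B)\subset\bar h(\mathcal B)$, (12) follows.

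*Case 2: $1.6\le\kappa\le2$.* Here

$$\mathrm E[h(Y)/Y]\le\frac{e^{-0.4\kappa}}{0.6}\Pr(Y\le0.6)+\mathrm E[e^{\kappa(Y-1)}/Y;\,Y>0.6].$$

The right side is convex in $\kappa$. By (13), its endpoint values are $0.9924$ and $0.9687$ to four places. Lemma 2 applies.

*Case 3: $1\le\kappa\le1.6$.* Put

$$\eta=\bar\eta(v(0.85r)),\qquad\beta=1-\eta,\qquad\delta=\max(\eta,3\eta-1)/16.$$

By Theorem 1(a), for $y\le0.85$,

$$yh'(y)/h(y)\ge1+\eta/(16-10\eta)\ge1+\delta.$$

The last step uses $30\eta^2-42\eta+16>0$.

By Theorem 1(b), $h^\beta$ is concave on $[0.85,\infty)$. On that interval $h$ lies below the convex function $T(y)=\{1+\beta\kappa(y-1)\}^{1/\beta}$. Let $a=\min\{T(0.85),0.85\}$. Since $T(0.85)\ge1-0.15\kappa$, we have $0.76\le a\le0.85$. On $[0.85,1]$, $h$ lies below both $y$ and the chord of $T$. Also $\beta\kappa\le(1-a^\beta)/0.15$. Writing $d=(y-1)/0.15$, we obtain

$$h(y)\le\begin{cases}a\,(y/0.85)^{1+\delta},&y\le0.85,\\ y+(0.85-a)d,&0.85<y\le1,\\ \{1+d(1-a^\beta)\}^{1/\beta},&y>1.\end{cases}$$

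Let $H(a,\eta)$ be the resulting bound on $\mathrm E[h(Y)/Y]$, extended to $\eta=1$ by continuity.

The first two expressions are linear in $a$. The third has derivative $-d\{(1+d)a^{-\beta}-d\}^{1/\beta-1}$, which is nondecreasing in $a$. Its logarithm is

$$\int_0^{\log(1/a)}\sum_{i\ge1}\left(\frac d{1+d}\right)^ie^{-i\beta s}\,ds,$$

which is convex in $\beta$. Therefore $H$ is convex in $a$, and convex in $\eta$ on each of $[0,\frac12]$ and $[\frac12,1]$. Only six values need to be checked.

With $u=0.85z$, the first range contributes

$$\frac a{0.85}\,\psi(u)\sum_{i\ge0}\frac{u^{2i+3}}{(3+\delta)(5+\delta)\cdots(2i+3+\delta)}.$$

The second contributes $0.14846-0.01284(0.85-a)/0.15$. The third is given by (13) when $\eta=1$. For $\eta=0$ and $\eta=\frac12$, it follows from

$$\Pr(Y>1)=z\psi(z)+0.05,\qquad\mathrm E\frac{(Y-1)_+}Y=0.05,\qquad\mathrm E\frac{(Y-1)_+^2}Y=\frac{2\psi(z)}z-0.1.$$

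Table 1: Values of $H$

| $a$ | $\eta$ | $Y\le0.85$ | $0.85<Y\le1$ | $Y>1$ | $H$ |
|---|---|---|---|---|---|
| 0.85 | 0 | 0.57244 | 0.14846 | 0.27910 | 1 |
| 0.85 | 1/2 | 0.56438 | 0.14846 | 0.28635 | 0.9992 |
| 0.85 | 1 | 0.54134 | 0.14846 | 0.29719 | 0.9870 |
| 0.76 | 0 | 0.51183 | 0.14075 | 0.30910 | 0.9617 |
| 0.76 | 1/2 | 0.50462 | 0.14075 | 0.32867 | 0.9740 |
| 0.76 | 1 | 0.48402 | 0.14075 | 0.36740 | 0.9922 |

The first row is exactly 1, because the majorant is then the identity. Thus $H\le1$, and Lemma 2 applies. This proves (11).

### B.3 Conclusion

Let $N_0$ be a further independent copy, and integrate (11) over $r=N_0$. Since $\Psi^{-1}(F(N_0))$ is distributed as $|g|$, this gives (4) in finite dimensions. A separable norm is an increasing limit of seminorms $\max_{j\le n}|f_j(\cdot)|$, so Fatou's lemma gives (4) in general. Letting $k\to\infty$ gives (5) for $c>z$, and right continuity gives it for $c=z$.

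For $k\le3$, we have $t_{k,0.025}>z>\sqrt k$. For $k\ge4$, we use the inequality of Wallace (1959), $\Phi^{-1}(\Pr(t_k\le c))\le\{k\log(1+c^2/k)\}^{1/2}$ for $c\ge0$. It gives

$$t_{k,0.025}^2>z^2\{1+z^2/(2k)\}>z^2k/(k-1).\qquad\square$$

## C Proof of Theorem 3

It suffices to bound the upper limit of the probability along an arbitrary sequence of spaces, sample sizes and distributions with $\Lambda\to0$. Put $\lambda=1$ in the symmetric case and $\lambda=2$ otherwise, and fix $c'\in[\lambda c_k,c)$.

Take $\mu=0$. Let $W_j=\sum_a\xi_{ja}$ and $V_i=\sum_j\epsilon_{ij}W_j$, where $\epsilon_{0j}=1$. Rescale so that $\mathrm E\|V_0\|=1$. Below, $f$ ranges over the dual unit ball, and $C$ denotes constants that depend at most on $b$.

### C.1 Preliminaries

For any $U>0$,

$$bm\,\mathrm E[\|\xi\|;\|\xi\|>U]\,\Pr(\max\|\xi_{ja}\|\le U)\le\Lambda.$$

So truncating at $\sqrt\Lambda$ and recentering changes each $V_i$ by $o(1)$ in $L^1$, and it preserves symmetry. Such changes will be absorbed in (16). We may thus assume that $\|\xi\|\le U$ with $U\to0$. In particular, $m\to\infty$.

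Suppose that $Z$ is a sum of independent centered vectors $\xi'_a$ of norm at most $2U$, and that $y$ is fixed. The Efron–Stein inequality, followed by symmetrization and contraction, gives

$$\mathrm{Var}\|y+Z\|\le\sup_f\mathrm Ef(Z)^2+\mathrm E\sup_f\sum_af(\xi_a')^2\le2\sup_f\mathrm Ef(Z)^2+CU\,\mathrm E\|Z\|; \tag{14}$$

see Boucheron, Lugosi and Massart (2013, Chapter 11).

Let $\sigma^2=\sup_fm\,\mathrm Ef(\xi)^2$. Since $\mathrm E\|W_1\|\le1$, the scalar Lindeberg theorem and Fatou's lemma show that $\sigma\le2$ eventually. Jensen's inequality gives $\frac12\le\mathrm E\|V_1\|\le2$. Along a subsequence with $\sigma\to0$, (14) shows that $\|V_1\|$ concentrates at its mean. Along one where $\sigma$ has a positive limit, some $f(V_1)$ has a nondegenerate normal limit. Therefore

$$\lim_{s\downarrow0}\ \limsup\ \Pr(\|V_1\|\le s)=0. \tag{15}$$

### C.2 Labelling the summands

Fix $\delta\in(0,\frac12)$. Suppose that, along a subsequence, there are $J$ functionals that are $\delta$-separated in the seminorm $\{m\mathrm Ef(\xi)^2\}^{1/2}$. Along a further subsequence, their values at $W_1$ converge to a Gaussian vector whose expected maximum absolute value is at most 1. Sudakov's minoration then gives $\delta\sqrt{\log J}\le C$. So eventually the dual ball has a $\delta$-net $f_1,\dots,f_J$, with $J$ bounded in terms of $\delta$.

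Let $\phi=(f_1(\xi),\dots,f_J(\xi))$. For $s=0,1,\dots$, cut the shell $2^{-s-1}U<|\phi|_\infty\le2^{-s}U$ into pieces of diameter at most $\delta2^{-s-1}U/\sqrt J$. Do this with at most $C_\delta$ pieces per shell, and so that the family is invariant under $\phi\mapsto-\phi$. Keep a piece of shell $s$ if its probability is at least $2^s/(mU)$.

Label each summand by the kept piece that contains its $\phi$, or by 0 if there is none. Then, independently with probability $\delta^2$, reset its label to 0. Let $\omega_\ell$ be the probability of label $\ell$, let $\mu_\ell$ be the conditional mean of $\xi$ given that label, and let $\xi'=\xi-\mu_\ell$ be the residual. There are finitely many labels, and

$$\sum_\ell(m\omega_\ell)^{-1/4}\to0,\qquad\|\mu_\ell\|\le\sigma(m\omega_\ell)^{-1/2},\qquad\sup_fm\,\mathrm Ef(\xi')^2\le C\delta^2\ \text{ eventually}.$$

The first claim follows by summing a geometric series. The second follows from $m\omega_\ell f(\mu_\ell)^2\le\sigma^2$. For the third, approximate $\phi$ by a fixed point of its piece, or by zero when the label is 0. In each coordinate, $m$ times the mean squared error is at most

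$$\delta^2\sigma^2+\delta^2\sigma^2+C_\delta\sum_s(2^s/U)(2^{-s}U)^2.$$

The three terms come from the kept pieces, the resetting and the discarded pieces. Conditional expectation does at least as well, and the net extends the bound to all $f$.

Write $W_j=Y_j+Z_j$. Here $Y_j=\sum_\ell n_{j\ell}\mu_\ell$, the $n_{j\ell}$ are the label counts, and $Z_j$ is the sum of the residuals.

### C.3 Approximating the two parts

If $m$ is replaced by an independent Poisson($m$) number of labels, the expected number added or removed is at most $\sqrt m$. Since $\sum\omega_\ell\mu_\ell=0$, the expected norm of the change in $Y_j$ is at most

$$\sum_\ell(\sqrt m\,\omega_\ell)^{1/2}\|\mu_\ell\|\le\sigma\sum_\ell(m\omega_\ell)^{-1/4}\to0.$$

The new counts are independent Poisson variables. By the $L^1$ Berry–Esseen bound, each can be coupled to a normal variable with the same mean and variance so that the expected absolute difference is at most $C$. Since $\sum\|\mu_\ell\|\to0$, the $Y_j$ are within $o_P(1)$ in norm of iid centered Gaussian vectors. By orthogonality of the signs,

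$$\sum_j\epsilon_{ij}Y_j=G_i+o_P(1),\qquad i=0,\dots,k,$$

where the $G_i$ are iid, centered, Gaussian and finite-dimensional.

Now return to the original counts. Let $\theta\to0$ slowly, and put $n_\ell^\circ=\lceil(1-\theta)m\omega_\ell\rceil$. By Chebyshev's inequality, the event

$$\mathcal E=\{n_\ell^\circ\le n_{j\ell}\le(1+3\theta)n_\ell^\circ\text{ for all }j,\ell\}$$

has probability tending to one. Let $Z_j^\circ$ be independent sums of residuals with exactly $n_\ell^\circ$ terms of each label, and put

$$\Theta_i(y)=\mathrm E\Big\|y+\sum_j\epsilon_{ij}Z_j^\circ\Big\|.$$

For sums $\Sigma_n$ of $n$ iid centered vectors, and $n\le n'\le an$, Jensen's inequality gives $\Sigma_n\preceq\Sigma_{n'}\preceq a\Sigma_n$ in the convex order. The second relation uses $\mathrm E(\Sigma_n\mid\Sigma_{n'})=(n/n')\Sigma_{n'}$.

Apply this within each label and batch. First, $\Pr(\mathcal E)\,\mathrm E\|Z_j^\circ\|\le\mathrm E\|Z_j\|\le2$. Next, on $\mathcal E$, the conditional mean of $\|V_i\|$ given the labels differs from $\Theta_i(\sum_j\epsilon_{ij}Y_j)$ by at most $C\theta$. By (14), its conditional variance is at most $C\delta^2+o(1)$. Since $\Theta_i$ is 1-Lipschitz,

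$$\limsup\Pr\left(\max_i\big|\|V_i\|-\Theta_i(G_i)\big|>\sqrt\delta\right)\le C\delta. \tag{16}$$

### C.4 Applying the Gaussian inequality

Let $Z$ and $Z'$ be independent sums of $b/2$ of the $Z_j^\circ$. For $i\ge1$, the signs are balanced, so $\Theta_i$ equals the even convex function $\Theta(y)=\mathrm E\|y+Z-Z'\|$.

In the symmetric case, the labelling is symmetric. Hence so is $Z_j^\circ$, and $\Theta_0=\Theta$. In general, $Z+Z'\preceq2Z\preceq2(Z-Z')$. In both cases,

$$\Theta_0(G_0)\le N_0:=\lambda\Theta(G_0/\lambda).$$

The function $(y,u)\mapsto\mathrm E\|y+|u|(Z-Z')\|$ is a seminorm, because $Z-Z'$ is symmetric. Take $u\sim\mathrm N(0,I_d/d)$, independent of $G_1$, and let $d\to\infty$. The portmanteau theorem shows that (11) holds for $\tilde S^2=k^{-1}\sum_{i\ge1}\Theta(G_i)^2$, with $F$ the distribution function of $\Theta(G_1)$.

Let $F_0$ be the distribution function of $N_0$. The S-inequality for the set $\{\Theta\le r/\lambda\}$ gives $\Psi^{-1}(F_0(r))\ge\lambda\Psi^{-1}(F(r/\lambda))$. Applying (11) with $c'/\lambda$ and $r/\lambda$, we get

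$$\Pr(c'\tilde S<r)\le\Pr\{c'S_*<\Psi^{-1}(F_0(r))\}.$$

The left side is left continuous, so $F_0(r)$ may be replaced by $F_0(r-)$. Since $F_0(N_0-)$ is stochastically smaller than a uniform variable,

$$\Pr(N_0>c'\tilde S)\le\Pr(|t_k|>c').$$

Finally, let $\bar S^2=k^{-1}\sum_{i\ge1}\|V_i\|^2$. Outside the event in (16), the inequality $\|V_0\|>c\bar S$ implies that either $N_0>c'\tilde S$ or $(c-c')\bar S\le(1+c')\sqrt\delta$. Use (15), let $\delta\downarrow0$, and then let $c'\uparrow c$. □

## D Proof of Theorem 4

If $\tau$ is constant, then $\hat\pi=\pi$. Otherwise, put $q_t=\Pr(\tau\ge t)$, and let $e_j(t)$ be the error of its empirical version in batch $j$. With $\Pi e=e-p\sum_te(t)$,

$$\hat p^{(j)}-p=\Pi e_j/\bar\tau_j, \tag{17}$$

where $\bar\tau_j$ is the mean tour length in the batch. The same identity holds for the pooled sample.

As in del Barrio et al. (1999), we use a weighted approximation. Csörgő, Csörgő, Horváth and Mason (1986) couple the uniform empirical process $\alpha_m$ with a Brownian bridge $B$ so that

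$$\sup_{1/m\le s\le1-1/m}m^{1/6}\,\frac{|\alpha_m(s)-B(s)|}{\{s(1-s)\}^{1/3}}=O_P(1).$$

Do this independently in each batch, and let $\Gamma_j(t)=B_j(q_t)I(1/m\le q_t\le1-1/m)$. For the coordinates with $q_t<1/m$, use $\mathrm E|e_j(t)|\le2q_t$. For large $m$, the other omitted coordinates have $q_t=1$ and no error. Thus

$$\|\sqrt m\,e_j-\Gamma_j\|_1=O_P(\varepsilon_m),\qquad\varepsilon_m=m^{-1/2}\sum_t\min\{(mq_t)^{1/3},mq_t\}.$$

Splitting the sum at $t=\sqrt m$ shows that $\varepsilon_m=O(1)$, and that $\varepsilon_m\to0$ if $t^2q_t\to0$.

The numbers $a_m=\mathrm E\|\Gamma_1\|_1$ are nondecreasing and eventually positive. If they are bounded, then $\sum\sqrt{q_t}<\infty$, and monotonicity gives $t^2q_t\to0$. In either case, $\varepsilon_m=o(a_m)$. By (17),

$$\sqrt m\,(\mathrm E\tau)(\hat p^{(j)}-p)=\Pi\Gamma_j+o_P(a_m).$$

The pooled estimate has the same expansion, with the average of the $\Pi\Gamma_j$.

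Since $\Gamma_1(1)=0$, we have $|\sum_t\Gamma_1(t)|=|\Pi\Gamma_1(1)|/p_1$. Hence $\mathrm E\|\Pi\Gamma_1\|_1\ge a_m/(1+1/p_1)$.

It remains to check that the Gaussian contrasts are rarely small. Let $N$ be a nonzero Gaussian norm, let $0<s<1$, and write $\Pr(N\le s\mathrm EN)=\Psi(x)$. By the S-inequality, $N$ is stochastically smaller than $s\,\mathrm EN\max(1,|g|/x)$. Taking expectations gives $x\le s/(1-s)$. So the $o_P(a_m)$ terms are negligible relative to the contrasts.

Theorem 2 now gives, for every $c\in[c_k,t_{k,\alpha/2})$,

$$\limsup\Pr(\|\hat p-p\|_1>t_{k,\alpha/2}S)\le\Pr(|t_k|>c).$$

Let $c\uparrow t_{k,\alpha/2}$ and apply (3). □
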